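# A rounding proof for the simplex hash

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Neylon's paper *A locality-sensitive hash for real vectors*. His hash sends a point of $\mathbb{R}^d$ to the $d+1$ corners of its cell in a tessellation by simplices. One tessellation solves the $c$-near neighbor problem without error for $c=2d$ in every $\ell_p$, $p\in[1,\infty]$, and a second does so for $c\le d+1$ in $\ell_2$. We recover both results in every dimension, with their exact distance thresholds. Assuming unit-cost real arithmetic, floors and random reals, preprocessing takes time $O(nd\log d)$ and space $O(nd)$, and any fixed query takes expected time $O(d\log d)$.

The proof rests on one observation: adding the same number $t\in[0,1)$ to every coordinate of a point and rounding down gives a corner of its cell. Averaging over $t$ yields one inequality that serves both tessellations.

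## 1 Introduction

This paper concerns approximate near neighbor search with no probability of failure.

DEFINITION 1.1. *In the $c$-near neighbor problem ($c$-NN), a set $P\subset\mathbb{R}^d$ of $n$ points and a radius $R>0$ are given in advance. If a query $q$ is at distance less than $R$ from a point of $P$, we must report a point of $P$ at distance less than $cR$ from $q$.*

Indyk and Motwani [6] introduced locality-sensitive hashing for the version in which a query may fail with small probability. Neylon [10] gave two hashes that never fail. Each assigns to a point one simplex of a tessellation that contains it. Two points *collide*, written $x\sim y$, when their simplices share a corner. The approximation factor is $c=D_0/D_1$, where

$$D_0=\sup\{\mathsf{dist}(x,y):x\sim y\},\qquad D_1=\inf\{\mathsf{dist}(x,y):x\not\sim y\}.$$

### 1.1 Anatomy of the proof

The difficulty lies in $D_1$. The proof in [10], the only earlier one we know, first uses two geometric lemmas to reduce $D_1$ to a distance between disjoint faces of a cell. It then shows that all cells are congruent and solves a separate minimization for each tessellation. The second of these requires the closest pair of points for every division of the corners into two sets.

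We replace all of these steps by Lemma 2.1, which produces a shared corner directly. The two lower bounds on $D_1$ then follow from the Hölder and Cauchy–Schwarz inequalities.

The ingredients are classical. The first tessellation is the triangulation of Freudenthal [4] and Kuhn [7]. Obtaining its corners by rounding at a common threshold underlies the Lovász extension [8]. Averaging over the threshold is standard in randomized rounding [1] and for shifted grids [5]. Chan [3] used finitely many diagonal shifts of a grid for near neighbor search. McKilliam, Clarkson and Quinn [9] used rounding along the diagonal to find nearest points in the lattice $A_d^*$, which is, up to similarity, the corner set of the second tessellation. Our contribution is to derive Neylon's exact thresholds from this kind of rounding. No result of these papers is assumed below.

### 1.2 Our contributions

Theorems 2.3 and 2.4 reprove the following values from [10], for every $d\ge1$ and every rule for assigning boundary points to cells.

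| partition | norm | $D_1$ | $D_0$ | $c=D_0/D_1$ |
|---|---|---|---|---|
| $\mathcal O$ | $\ell_p$, $1\le p\le\infty$ | $d^{1/p-1}$ | $2d^{1/p}$ | $2d$ |
| $\mathcal V$, $d$ odd | $\ell_2$ | $1$ | $d+1$ | $d+1$ |
| $\mathcal V$, $d$ even | $\ell_2$ | $\sqrt{(d+1)/d}$ | $\sqrt{d(d+2)}$ | $d\sqrt{1+\frac1{d+1}}<d+1$ |

Theorem 2.5 supplies the data structure, in the unit-cost model stated in §2.4. In [10], queries take expected time $O(d^2)$, or $O(d\log d)$ with some risk of false collisions. We obtain the smaller bound without that risk.

## 2 The algorithm

We first prove two lemmas about collisions that involve no choice of norm. We then apply them to each partition, and finish with the running time.

### 2.1 The general method

Throughout, every vector $w\in\mathbb{R}^d$ is given an extra coordinate $w_0=0$.

**The partition.** The *orthogonal partition* $\mathcal O$ consists of the closed cells into which $\mathbb{R}^d$ is cut by the *slices*

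$$w_i-w_j=m,\qquad 0\le i,j\le d,\quad i\ne j,\quad m\in\mathbb{Z}.$$

Thus each cell is defined by inequalities $w_i-w_j\ge m$ with $m\in\mathbb{Z}$, and each difference $w_i-w_j$ varies by at most $1$ on a cell.

The slices with $j=0$ cut space into unit cubes $a+[0,1]^d$, $a\in\mathbb{Z}^d$. Within such a cube, the other slices fix the order of the coordinates of $w-a$. So the cells are the simplices $a+S_\pi$, where $\pi$ is a permutation and

$$S_\pi=\{w:0\le w_{\pi(1)}\le\dots\le w_{\pi(d)}\le1\}.$$

The integer points of a cell are exactly its $d+1$ corners

$$a,\quad a+e_{\pi(d)},\quad a+e_{\pi(d)}+e_{\pi(d-1)},\quad\dots,\quad a+\vec1. \tag{2.1}$$

From now on, $x\sim y$ denotes collision in $\mathcal O$.

**Accuracy.** Both approximation guarantees come from the next lemma.

LEMMA 2.1. *Let $x,y\in\mathbb{R}^d$ and $z=x-y$.*

*(a) If $x\sim y$, then $|z_i-z_j|\le2$ for all $0\le i,j\le d$.*

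*(b) If $x\not\sim y$, then $\sum_{i=0}^d|z_i-s|\ge1$ for every real $s$.*

*Proof.* (a) If $v$ is a shared corner, then $x_i-x_j$ and $y_i-y_j$ are both within $1$ of $v_i-v_j$.

(b) For real $t$, let $\rho_t(x)$ be the integer point with coordinates $\lfloor x_i+t\rfloor-\lfloor t\rfloor$. For any integer $m$,

$$x_i-x_j\ge m\quad\Longrightarrow\quad\lfloor x_i+t\rfloor-\lfloor x_j+t\rfloor\ge m.$$

So $\rho_t(x)$ lies in every cell containing $x$, and is therefore a corner of each.

If $x\not\sim y$, it follows that $\rho_t(x)\ne\rho_{s+t}(y)$. Hence, for every $t$,

$$\sum_{i=0}^d\big|\lfloor x_i+t\rfloor-\lfloor y_i+s+t\rfloor\big|\ \ge\ 1.$$

Integrate over $t\in[0,1)$. The difference in the $i$th term never changes sign, and $\int_0^1\lfloor b+t\rfloor\,dt=b$ for every real $b$. So the $i$th term integrates to $|z_i-s|$. □

**Sharpness.** The second lemma is needed only to show that the resulting bounds are exact.

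LEMMA 2.2. *(a) For every $f\in\{0,1\}^d$, there are pairs $x\sim y$ with $x-y$ arbitrarily close to $2f$.*

*(b) For $z\in\mathbb{R}^d$, put $z_{d+1}=0$ and $L(z)=\sum_{i=0}^d|z_{i+1}-z_i|$. If $L(z)>2$, there is a pair $x\not\sim y$ with $x-y=z$.*

*Proof.* (a) Choose $S_\pi$ containing $f$, and an interior point $x$ of $S_\pi$ near $f$. The slices are symmetric under negation, so $y=-x$ is interior to the cell $-S_\pi$. Both cells have the corner $\vec0$.

(b) The numbers $\delta_i=z_{i+1}-z_i$ sum to zero, so their positive parts $\delta_i^+$ and their negative parts $\delta_i^-$ each sum to $L(z)/2>1$. Put $\eta=(L(z)/2-1)/(d+1)>0$. Starting from $x_0=y_0=0$, define

$$x_{i+1}=x_i+\delta_i^+-\eta,\qquad y_{i+1}=y_i+\delta_i^--\eta\qquad(0\le i\le d).$$

Then $x-y=z$ and $x_{d+1}=y_{d+1}=1$.

Read $w_{d+1}$ as $1$ for every point $w$ of a cell, so that each equation $w_{i+1}=w_i$, $0\le i\le d$, is a slice. For each $i$, one of $\delta_i^+,\delta_i^-$ vanishes, so one of $x,y$ satisfies $w_{i+1}<w_i$. Its whole cell then satisfies $w_{i+1}\le w_i$. A shared corner $v$ would therefore satisfy $0\ge v_1\ge\dots\ge v_d\ge1$, which is impossible. □

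### 2.2 The orthogonal partition $\mathcal O$

THEOREM 2.3 (Neylon). *In $\ell_p$, for any $p\in[1,\infty]$, we have $D_1(\mathcal O)=d^{1/p-1}$ and $D_0(\mathcal O)=2d^{1/p}$.*

*Proof.* Let $z=x-y$. If $x\not\sim y$, then Lemma 2.1(b) with $s=0$ and Hölder's inequality give

$$1\le\|z\|_1\le d^{1-1/p}\|z\|_p.$$

If $x\sim y$, then Lemma 2.1(a) with $j=0$ gives $\|z\|_\infty\le2$, so $\|z\|_p\le2d^{1/p}$.

The vector $u=(1,-1,1,\dots)/d$ has $L(u)=2$ and $\|u\|_p=d^{1/p-1}$. Applying Lemma 2.2(b) to $\lambda u$ with $\lambda\downarrow1$ shows that the first bound is sharp. Lemma 2.2(a) with $f=\vec1$ does the same for the second. □

### 2.3 The vertex-transitive partition $\mathcal V$

Neylon's second partition is $\mathcal V=T(\mathcal O)$, where

$$T=\sqrt{d+1}\,I+\frac{1-\sqrt{d+1}}{d}\,J$$

and $J$ is the $d\times d$ all-one matrix. The points $Tx,Ty$ collide in $\mathcal V$ exactly when $x\sim y$. We may therefore stay in $\mathcal O$ and measure $z=x-y$ by $\|Tz\|_2$.

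The symmetric matrix $T$ fixes $\vec1$ and scales its orthogonal complement by $\sqrt{d+1}$, so $T^2=(d+1)I-J$. Writing $\bar z$ for the mean of $z_0,\dots,z_d$, we get

$$\|Tz\|_2^2=(d+1)\sum_{i=0}^d z_i^2-\Big(\sum_{i=0}^d z_i\Big)^2=(d+1)\sum_{i=0}^d(z_i-\bar z)^2. \tag{2.2}$$

THEOREM 2.4 (Neylon). *Let $k=\lceil d/2\rceil$. In $\ell_2$,*

$$D_1(\mathcal V)=\sqrt{\frac{d+1}{2k}},\qquad D_0(\mathcal V)=2\sqrt{k(d+1-k)}.$$

*Proof.* Suppose $x\not\sim y$, and let $s$ be a median of $z_0,\dots,z_d$. Put $\sigma_i=1$ for the $k$ largest of these numbers and $\sigma_i=-1$ for the $k$ smallest, breaking ties arbitrarily. If $d$ is even, put $\sigma_i=0$ for the middle one. Since $\sum\sigma_i=0$, Lemma 2.1(b), Cauchy–Schwarz and (2.2) give

$$1\le\sum_i|z_i-s|=\sum_i\sigma_i(z_i-s)=\sum_i\sigma_i(z_i-\bar z)\le\sqrt{\frac{2k}{d+1}}\;\|Tz\|_2.$$

Suppose instead that $x\sim y$. By Lemma 2.1(a), $(z_0,\dots,z_d)$ lies in some cube $[b,b+2]^{d+1}$. The right side of (2.2) is convex on $\mathbb{R}^{d+1}$, so its maximum on this cube is attained at a vertex. At a vertex with $j$ coordinates equal to $b+2$, its value is $4j(d+1-j)$. Hence

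$$\|Tz\|_2^2\le4k(d+1-k).$$

For sharpness, let $(\sigma_0,\dots,\sigma_d)$ consist of $k$ copies of the pair $(1,-1)$, followed by a $0$ if $d$ is even. The vector with coordinates $u_i=(\sigma_i-\sigma_0)/(2k)$ has $L(u)=2$ and, by (2.2), $\|Tu\|_2^2=(d+1)/(2k)$. Applying Lemma 2.2(b) to $\lambda u$ with $\lambda\downarrow1$ shows that the first bound is sharp. For the second, apply Lemma 2.2(a) to any $f$ with exactly $k$ ones. □

This proves every entry of the table in §1.2.

### 2.4 Time and space complexities

We charge unit cost for real arithmetic, comparisons, floors, and drawing a uniform number from $[0,1)$. The constants $D_1$ and $\sqrt{d+1}$ are taken as given. As in [10], corners are stored using a linear hash function, so that each corner's hash is a constant-time update of the previous one. The analysis is the usual one for universal hashing [2].

THEOREM 2.5. *In this model, $\mathcal O$ in $\ell_p$ and $\mathcal V$ in $\ell_2$ each solve $c$-NN with $c=D_0/D_1$, and the answer is always correct. Preprocessing takes time $O(nd\log d)$ and space $O(nd)$ in the worst case. Any fixed query takes expected time $O(d\log d)$.*

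*Proof.* Scale the input so that $R=D_1$. For $\mathcal V$, also apply $T^{-1}$ and measure distances as in §2.3. This costs $O(d)$ per point, since $T^{-1}$ is a linear combination of $I$ and $J$.

Assign to $x$ the cell $a+S_\pi$, where $a=\lfloor x\rfloor$ and $\pi$ sorts the coordinates of $x-a$, with ties broken by index. This takes time $O(d\log d)$. A query $q$ will report a point of $P$ that collides with it, if there is one.

*Correctness.* The cell assigned to $x$ contains $x+\epsilon(1,2,\dots,d)$ in its interior for all small $\epsilon>0$. So any pair of distinct points can be translated into the interiors of their cells, and then moved slightly closer together or farther apart. Thus neither $D_0$ nor $D_1$ is attained, and

$$\mathsf{dist}(x,q)\le R\ \Longrightarrow\ x\sim q\ \Longrightarrow\ \mathsf{dist}(x,q)<cR.$$

This proves correctness, whether Definition 1.1 is read with strict or weak inequalities.

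*Preprocessing.* Let $N=n(d+1)$. Draw $r$ uniformly from $[0,1)^d$, and let $\varphi(v)$ be the fractional part of $\langle r,v\rangle$. Keep $(a,\pi)$ with each $x\in P$. For the $j$th corner $v$ of its cell, append a record to list number $\lfloor N\varphi(v)\rfloor$. The record holds a pointer to $x$, the index $j$, and the tag $\lfloor dN\varphi(v)\rfloor$. By (2.1), the $d+1$ records of a point take total time and space $O(d)$.

*Queries.* For each corner $v$ of the cell of $q$, scan list number $\lfloor N\varphi(v)\rfloor$. When a record has the same tag as $v$, rebuild its corner and compare it with $v$, in time $O(d)$. At the first true match, report that record's point and end the query.

For distinct $v,w\in\mathbb{Z}^d$, the number $\langle r,v-w\rangle$ is uniform modulo $1$. So $v$ and $w$ share a list with probability at most $2/N$, and share a tag with probability at most $2/(dN)$. In expectation, each of the $d+1$ scans therefore meets at most $2$ wrong records and rebuilds at most $2/d$ of them. At most one true match is examined. The expected cost after sorting is thus $O(d)$. □

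Random reals can be avoided when the coordinates are bounded. Take a prime $M\ge dN$ exceeding all coordinate differences $|v_i-w_i|$, and draw each $r_i$ uniformly from $\{0,1/M,\dots,(M-1)/M\}$. Then $\langle r,v-w\rangle$ modulo $1$ is uniform on this set, and the two probability bounds hold with $3$ in place of $2$.

## 3 Future work

Rounding also suggests hashes that remember a little about $t$. Fix an integer $m\ge1$, and give $x$ the keys $(\rho_t(x),\lfloor mt\rfloor)$ for $t\in[0,1)$. There are at most $d+m$ keys, since each coordinate of $\rho_t(x)$ changes at most once.

If $\|x-y\|_1<1$, the integration in Lemma 2.1(b) with $s=0$ gives a $t\in[0,1)$ with $\rho_t(x)=\rho_t(y)$, so the points share a key. In the other direction, a shared key arising from $t$ and $t'$ forces $|t-t'|<1/m$, and hence $\|x-y\|_\infty<1+1/m$. This hash therefore has $D_0/D_1\le d(1+1/m)$ in every $\ell_p$. In particular, $2d$ keys suffice for the factor $d+1$ in all of these norms.

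It would be interesting to know the best factor available from a given number of keys. We also leave open Conjecture 4.1 of [10], on the optimality of $\mathcal V$ among sliced partitions into congruent simplices.
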